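# Distributed Differentially Private Heavy Hitters at Low Failure Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an explicit polynomial-time algorithm for locally private heavy hitters in which users share no random bits and know only the privacy parameter $\epsilon$ and the universe size $d$. For $\epsilon\le1$ and $n$ users, it achieves the optimal error $O(\epsilon^{-1}\sqrt{\log(d/\delta)/n})$ whenever the failure probability satisfies $\delta\ge d^{-1/(\log\log d)^3}$. For every smaller $\delta$ it loses at most a factor $O(\sqrt{\log\log d})$. We show that this factor is necessary at $\delta=1/d$ for servers that use polynomially many statistical queries.

## 1 Introduction

Telemetry systems often look for popular items, such as URLs, in a universe too large to enumerate [6]. In the local model of privacy, each user randomizes her item before reporting it. A randomizer $\mathcal A$ is *$\epsilon$-locally differentially private* ($\epsilon$-LDP) if $\Pr[\mathcal A(v)\in S]\le e^\epsilon\Pr[\mathcal A(v')\in S]$ for all items $v,v'$ and all sets $S$.

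Let the $n$ users hold $v_1,\dots,v_n\in[d]$, and let $f(v)=|\{i:v_i=v\}|/n$. A *frequency oracle* answers a query $v$ with an estimate $\hat f(v)$. A *heavy hitters* algorithm outputs a short list of items with estimates, and unlisted items receive the estimate zero. In both cases the error is $\max_v|\hat f(v)-f(v)|$. An algorithm is *efficient* if it runs in time polynomial in $n$ and $\log d$.

Following [4, 3], Bun, Nelson and Stemmer [5] showed that for $\epsilon\le1$ the optimal error at failure probability $\delta$ is $\Theta(\epsilon^{-1}\sqrt{\log(d/\delta)/n})$. Their efficient algorithm has the users evaluate common random hash functions. (A footnote there says that public randomness can be avoided, but the protocol as specified still needs these functions to be distributed to the users.) Acharya and Sun [1] obtained optimal error without shared randomness, in time near-linear in $d$.

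Prefix search [3, 15] is efficient and is easily run with private coins. However, one failed stage loses the item. The analysis of Wu and Wirth [16], given for public coins, is therefore optimal only for $\delta\ge1/\mathrm{poly}(n)$.

The manuscript [2] proposed the following model.

**Definition 1** ([2]). An algorithm is *distributed* if every user runs the same randomizer with independent private coins, and this randomizer depends only on $\epsilon$ and $d$.

In particular, users do not know $n$. The main theorem of [2] states an efficient distributed algorithm, AoN, whose heavy hitters error exceeds the optimum by a factor $\sqrt{\log n}$. This leaves a question.

*"How much accuracy must an efficient algorithm give up in order to be distributed?"*

**Our results.** Logarithms are in base 2, and $d\ge4$, $n\ge2$, $0<\delta\le1/2$. Write
$$\kappa=\frac{e^\epsilon-1}{e^\epsilon+1},\qquad L=\log\frac1\delta,\qquad H=\lceil\log\log d\rceil .$$
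Let $\Lambda=\min\{\Lambda_1,\Lambda_2,\Lambda_3\}$, where
$$\Lambda_1=\log d+H^3L,\qquad \Lambda_2=H(\log d+L),\qquad \Lambda_3=\log d+\Big(1+\frac{\log d}{\log n}\Big)L .$$

**Theorem 1.** *There is an explicit distributed algorithm, ToP, which does not take $\delta$ as input and has the following properties for every $\epsilon>0$.*

1. *It is $\epsilon$-LDP.*
2. *For every input and every $\delta$, its frequency oracle has error at most $\frac5\kappa\sqrt{2\ln(2d/\delta)/n}$ with probability at least $1-\delta$.*
3. *For every input and every $\delta$, its list of at most $\lceil\sqrt n\rceil$ heavy hitters has error $O(\kappa^{-1}\sqrt{\Lambda/n})$ with probability at least $1-\delta$.*
4. *The client takes time $O(\log^2d)$, using a table computed once, deterministically, in time $\mathrm{polylog}\,d$. The server is deterministic and takes worst-case time $n^{5/2}\,\mathrm{polylog}\,d$.*
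5. *Each user sends $\log d+O((\log\log d)^2)$ bits.*

For $\epsilon\le1$ we have $\kappa=\Theta(\epsilon)$. By $\Lambda_1$, the error is then optimal, even among public-coin algorithms, for all $\delta\ge d^{-1/(\log\log d)^3}$. By $\Lambda_2$, the factor $\sqrt{\log n}$ of AoN becomes at most $\sqrt{\log\log d}$ for every $\delta$. This is never larger in the nontrivial range $n\ge\log d$. The term $\Lambda_3$ is the prefix search bound of [16], for which we claim no novelty.

For example, take $\log n=\sqrt{\log d}$ and $L=(\log d)/H^3$. The bounds for AoN and for prefix search both lose a factor $(\log d)^{1/4-o(1)}$, while ToP loses a constant.

The leading term of the communication is also optimal. With fewer than $\log d$ bits, two different input distributions give identically distributed reports [1, proof of Theorem 2].

For very small $\delta$, Theorem 1 falls short of the public-coin optimum. Section 3 shows that the factor $\sqrt{\log\log d}$ is unavoidable for statistical query servers. We do not prove this for all polynomial-time servers. Our constants are very large, our server is slower than that of [5], and we do not optimize the dependence on large $\epsilon$.

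Several ingredients are known. Randomized response on a random parity is standard [3, 1]. Repeated merging and pruning of candidate lists comes from sparse recovery [12, 7]. We use Tanner codes on expanders [14, 13, 17], whose list recovery was studied in [8].

We add two ideas. First, we place one Tanner code on a *tower of graph covers*, so that the same redundancy repairs failures at every scale of merging. Second, we superpose parities designed for different values of $n$, so that a constant fraction of the reports is useful whatever $n$ turns out to be. The resulting cell-by-cell decoding resembles spatial coupling [11].

## 2 Tower-of-Parities (ToP) Mechanism

Put $q=\lceil\sqrt H\rceil$, $P=2q^4$, $m=\lceil(\log d)/P\rceil$ and $N=Pm$. Then $P=O(H^2)$ and $\log d\le N\le\log d+P=O(\log d)$. We identify the items with distinct strings in $\mathbb F_2^N$.

Each user draws a *label*, which names a subspace $U\subseteq\mathbb F_2^N$. She reports a noisy inner product of her item with a random vector of $U$. We describe the client, then the frequency oracle, and then the search for heavy hitters.

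### 2.1 ToP Client Protocol

**The graphs.** Consider the eight maps that send $(x,y)$ to
$$(x\pm2y,\,y),\quad(x\pm(2y+1),\,y),\quad(x,\,y\pm2x),\quad(x,\,y\pm(2x+1)).$$
For every modulus $M$, they define the Margulis–Gabber–Galil multigraph on $\mathbb Z_M^2$. Its nontrivial eigenvalues have absolute value at most $5\sqrt2$ [9, Theorem 8.2].

Let $\sigma_1,\dots,\sigma_\Delta$, with $\Delta=8^{51}$, be the 51-fold compositions of these maps. For $j\ge0$, let $G_j$ be the bipartite multigraph on two copies of $\mathbb Z_{2^j}^2$ in which an edge of *color* $i$ joins the left vertex $\xi$ to the right vertex $\sigma_i(\xi)$. Every vertex meets one edge of each color. Reduction modulo $2^j$ maps $G_{j+1}$ four-to-one onto $G_j$ and preserves colors and incidence.

Since $(5\sqrt2/8)^{51}<2^{-9}$, the expander mixing lemma gives:

> (E) At most a $\theta^2+2^{-9}\theta$ fraction of the edges of $G_j$ join a given left set to a given right set, if both have density at most $\theta$.

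**The tower on $\mathbb F_2^h$.** We use this construction for $h=m$ and for $h=N$. Let $\ell=\ell(h)$ be the least positive integer with $4^\ell\ge h$. Then $4^\ell\le4h$, $\ell(m)\le H$ and $\ell(N)=O(H)$.

By the Gilbert–Varshamov bound, we can fix a binary linear *inner code* of length $\Delta$, dimension at least $3\Delta/4$ and distance greater than $\Delta/32$. Consider the assignments of bits to the edges of $G_\ell$ that form an inner codeword, ordered by color, at every vertex. They form a space of dimension at least $\Delta4^\ell/2\ge h$. By Gaussian elimination, fix an injective linear map $\mathrm{Enc}$ from $\mathbb F_2^h$ into this space. Write $\mathrm{Enc}(x)_e=\langle r_e,x\rangle$. The vectors $r_e$ are the client's table.

For a set $A$ of edges of $G_j$, with $j\le\ell$, let $U(A)$ be the span of the vectors $r_e$ over the edges $e$ of $G_\ell$ that reduce to an edge of $A$. A single edge of $G_j$ gives a subspace of dimension at most $4^{\ell-j}$.

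For a vertex $\xi$ of $G_j$, with $j<\ell$, let $\mathrm{St}(\xi)$ be the set of the $4\Delta$ edges of $G_{j+1}$ that reduce to an edge at $\xi$. A *gate of level $j$* is a pair $(\xi,A)$ with $\emptyset\ne A\subseteq\mathrm{St}(\xi)$, and its subspace is $U(A)$. Level $j$ has $g4^j$ gates, where $g=2(2^{4\Delta}-1)$ is a constant.

For $t\in[\ell]$, the distribution $\pi_t$ picks a level $j\in\{0,\dots,t-1\}$ with probability
$$\frac12\Big(\frac1t+\frac{2^j}{2^t-1}\Big),$$
and then picks a uniform gate of that level.

**The cells.** Split the $N$ coordinates into $P$ *cells* of $m$ coordinates each, indexed by the integer points of $[0,q)^2\times[0,2q^2)$. An *anchor* is an integer point of $(-q,q)^2\times(-2q^2,2q^2)$. There are at most $8P$ anchors.

Fix distinct $a_1,\dots,a_H\in\{0,\dots,q-1\}^2$ and put $p_t=(a_t,\|a_t\|_2^2)$. For every cell $c$, the point $c-p_t$ is an anchor.

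Let $\prec_t$ order the cells by increasing value of $\lambda_t(c_1,c_2,c_3)=2\langle a_t,(c_1,c_2)\rangle-c_3$, with ties broken lexicographically. Since $\lambda_t(p_t)-\lambda_t(p_{t'})=\|a_t-a_{t'}\|_2^2$, we have
$$z+p_{t'}\prec_t z+p_t\quad\text{whenever } t'\ne t\text{ and both points are cells.}\tag{1}$$

**Algorithm 1: ToP Client Protocol.** *Input:* an item $v$.

1. Draw a label by choosing one of five modes uniformly at random. The label records all choices made in this step.
   - *Whole.* Let $U=\mathbb F_2^N$.
   - *Prefix.* Pick $i\in[N]$ uniformly. Let $U$ consist of the vectors supported on the first $i$ coordinates.
   - *Tower.* Draw a gate from $\pi_{\ell(N)}$ in the tower on $\mathbb F_2^N$. Let $U$ be its subspace.
   - *Superposed.* Pick a uniform anchor $z$. Independently for each $t\in[\ell(m)]$, draw a gate from $\pi_t$ in the tower on $\mathbb F_2^m$. If $z+p_t$ is a cell, place the subspace of this gate in that cell. Let $U$ be the direct sum of the placed subspaces.
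   - *Cell prefix.* Pick $t\in[\ell(m)]$ and a cell $c$ uniformly. Let $U$ consist of the vectors supported on the cells $c'\preceq_t c$.
2. Draw $r\in U$ uniformly.
3. Set $y=(-1)^{\langle r,v\rangle}$, and flip its sign with probability $1/(1+e^\epsilon)$.
4. Send the label, $r$ and $y$.

**Lemma 1.** *Algorithm 1 sends $\log d+O(H^2)$ bits and takes time $O(\log^2d)$.*

*Proof.* A label contains $O(H)$ indices of $O(H)$ bits each, and $(r,y)$ takes $N+1$ bits. The space $U$ is spanned by $O(N)$ known vectors. A uniform linear combination of them is uniform in $U$ and costs $O(N^2)$ bit operations. As usual, we assume access to coins of a prescribed bias. ∎

**Lemma 2.** *Algorithm 1 is $\epsilon$-LDP.*

*Proof.* The label and $r$ do not depend on $v$. Given them, each value of $y$ has probability $1/(1+e^\epsilon)$ or $e^\epsilon/(1+e^\epsilon)$. ∎

### 2.2 ToP Frequency Oracle

Say that a string $x$ *matches* $v$ under a label if $x-v$ is orthogonal to the subspace of that label. The oracle answers
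$$\hat f(x)=\frac5{\kappa n}\sum_{i\text{ in whole mode}}y_i(-1)^{\langle r_i,x\rangle}.$$

**Lemma 3.** *Given the label of user $i$, the mean of $y_i(-1)^{\langle r_i,x\rangle}$ is $\kappa$ if $x$ matches $v_i$, and is $0$ otherwise. In particular, $\hat f$ is unbiased.*

*Proof.* The mean equals $\kappa\,\mathbb E_{r\in U}(-1)^{\langle r,x-v_i\rangle}$. The whole mode has probability $1/5$, and in that mode matching means equality. ∎

**Lemma 4.** *With probability at least $1-\delta$, every item satisfies $|\hat f(v)-f(v)|\le\frac5\kappa\sqrt{2\ln(2d/\delta)/n}$.*

*Proof.* Each estimate is an average of $n$ independent variables in $[-5/\kappa,5/\kappa]$. Apply Hoeffding's inequality and a union bound over the $d$ items. ∎

### 2.3 ToP Heavy Hitters

Put $k=\lceil\sqrt n\rceil$. A *test* is a set $T$ of labels. Its *weight* is the probability that a label lies in $T$, and its *group* is the set of users whose labels do. The *score* of a string $x$ is the sum of $y_i(-1)^{\langle r_i,x\rangle}$ over the group.

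To *filter* a set of candidate strings with *multiplicity* $R$ is to keep the $Rk$ highest-scoring ones, with ties broken lexicographically. We do this only when, under each label in $T$, every string matches at most $R$ candidates. Unless stated otherwise, $R=1$.

For the analysis, fix $\alpha\ge8/\sqrt n$ and an item $v$ with $f(v)\ge\alpha$, and put
$$s=\kappa^2\alpha^2n.$$
A candidate is *correct* if it matches $v$ under every label in $T$. A test *fails* if it discards a correct candidate.

**Lemma 5.** *Let $T_1,\dots,T_a$ be disjoint tests, each of weight $w$ and with at most $B\ge1$ candidates. Suppose that the candidates of $T_i$ are determined by the reports with labels outside $T_i\cup\dots\cup T_a$. Then all $a$ tests fail with probability at most $3(2B)^a e^{-asw/768}$.*

*Proof.* A failed test is of at least one of three kinds:

- (i) its group has more than $2wn$ users;
- (ii) its group has fewer than $\alpha wn/2$ holders of $v$;
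- (iii) neither of these holds, and the test fails.

If all tests fail, then some $a'=\lceil a/3\rceil$ of them are of the same kind. There are at most $3\cdot2^a$ choices of the kind and the tests. It suffices to bound the probability of each choice by $B^{a'}e^{-a'sw/256}$.

For kinds (i) and (ii), apply Chernoff bounds to the union of the $a'$ groups. They give $e^{-a'wn/3}$ and $e^{-a'\alpha wn/8}$, which suffice because $s\le\alpha n\le n$.

For kind (iii), condition on all labels, so that the reports remain independent. Consider a test $T_i$ for which (i) and (ii) do not hold. Condition also on the reports outside $T_i\cup\dots\cup T_a$. This fixes its candidates and the outcomes of the earlier tests.

Call a candidate *popular* if it matches the items of at least $\alpha wn/4$ users in the group, each under that user's label. There are at most $2wnR/(\alpha wn/4)\le Rk$ popular candidates. By Lemma 3, a correct candidate is popular and has mean score at least $\kappa\alpha wn/2$. An unpopular candidate has mean score at most $\kappa\alpha wn/4$.

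A failure requires an unpopular candidate to score at least as high as a correct one. One of the two must then deviate from its mean, in the harmful direction, by at least $\kappa\alpha wn/8$. By Hoeffding's inequality this has probability at most
$$B\exp\Big(-\frac{(\kappa\alpha wn/8)^2}{4wn}\Big)=Be^{-sw/256}.$$
Multiplying these conditional bounds over the $a'$ tests completes the proof. ∎

The next lemma shows that the parity checks of $G_\ell$ repair erasures at every level of the tower.

**Lemma 6.** *Let $(\xi,A)$ be a gate of level $j$ with $|\mathrm{St}(\xi)\setminus A|\le\Delta/32$. Then $U(A)\supseteq U(e)$ for every edge $e$ of $G_j$ at $\xi$. If $j=0$, then $U(A)=\mathbb F_2^h$.*

*Proof.* Let $x$ be orthogonal to $U(A)$, and take any vertex of $G_\ell$ that reduces to $\xi$. The inner codeword of $\mathrm{Enc}(x)$ at that vertex vanishes outside the colors that occur in $\mathrm{St}(\xi)\setminus A$. Its weight is at most $\Delta/32$, so it is zero. Hence $x$ is orthogonal to $U(e)$ for every edge $e$ at $\xi$. If $j=0$, these vertices meet every edge of $G_\ell$, so $\mathrm{Enc}(x)=0$ and $x=0$. ∎

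The *value* of $x$ on a subspace $U$ is the map $r\mapsto\langle r,x\rangle$ on $U$. A value on $U$ and a value on $U'$ extend to at most one value on $U+U'$. We represent each value by a string that has it, found by Gaussian elimination.

Let $t=t(h)$ be the least $t\in[\ell]$ with $4^{\ell-t}\le\log k$. Either $t=1$ or $4^{\ell-t+1}>\log k$, so
$$4^t\log n=O(h+\log n).\tag{2}$$

**Algorithm 2: Tower Decoder on $\mathbb F_2^h$.** *Input:* disjoint tests, one for each gate of level less than $t$.

1. For each edge $e$ of $G_t$, let $\mathrm{List}(e)$ contain all values on $U(e)$.
2. For $j=t-1,\dots,0$:
   - Process the gates $(\xi,A)$ of level $j$ in order of increasing $|A|$. Let $e$ be the last edge of $A$ in a fixed order. The candidates are the values on $U(A)$ that extend both a member of $\mathrm{List}(e)$ and, if $|A|>1$, a member of $\mathrm{List}(\xi,A\setminus\{e\})$. Filter them with the gate's test to obtain $\mathrm{List}(\xi,A)$.
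   - For each edge $e$ of $G_j$, take the gates $(\xi,A)$ for which $\xi$ is an endpoint of $e$ and $U(A)\supseteq U(e)$. Let $\mathrm{List}(e)$ consist of the restrictions to $U(e)$ of the members of their lists.
3. Output the strings listed by the gates of level 0 that have $U(A)=\mathbb F_2^h$.

The lists in step 1 and the gate lists have size at most $k$. The other edge lists and the output have size at most $gk$. So each test has at most $gk^2$ candidates.

**Lemma 7.** *Suppose that the tests of level $j$ have equal weights, with total $W_j$. Let $x^*\in\mathbb F_2^h$ be such that, at every gate, the candidate representing the value of $x^*$ is correct. Then, for an absolute constant $C_1$, Algorithm 2 misses $x^*$ with probability at most*
$$\sum_{j<t}\exp\big(C_14^j\log n-sW_j/C_1\big).$$

*Proof.* Put $\gamma=2^{-16}$ and $a=\lfloor\gamma4^j\rfloor+1\le4^j$. Level $j$ has at most $2^{g4^j}$ sets of $a$ gates, and each such set has total weight at least $\gamma W_j/g$. By Lemma 5, more than $\gamma4^j$ gates of level $j$ fail with probability at most
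$$3\cdot2^{g4^j}(2gk^2)^{4^j}e^{-\gamma sW_j/(768g)}.$$
It remains to show that $x^*$ is output when at most $\gamma4^j$ gates fail at each level $j$.

Call an edge *known* if its list contains the value of $x^*$. We show by downward induction that at most a $\gamma$ fraction of the edges of $G_j$ are unknown. All edges of $G_t$ are known.

Suppose that $G_{j+1}$ has at most $4\gamma\Delta4^j$ unknown edges. Call a vertex $\xi$ of $G_j$ *bad* if one of its gates fails, or if $\mathrm{St}(\xi)$ has more than $\Delta/32$ unknown edges. On each side of $G_j$, the sets $\mathrm{St}(\xi)$ partition the edges of $G_{j+1}$. So the bad vertices have density at most $\gamma+128\gamma=129\gamma$ on each side.

Let $\xi$ be a vertex that is not bad, and let $A$ be the set of known edges in $\mathrm{St}(\xi)$. By induction on the initial segments of $A$, the value of $x^*$ belongs to $\mathrm{List}(\xi,A)$. By Lemma 6, every edge at $\xi$ is then known.

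Thus an unknown edge has two bad endpoints. By (E), the fraction of unknown edges is at most $(129\gamma)^2+2^{-9}\cdot129\gamma<\gamma$. This completes the induction.

Finally, $G_0$ has one vertex on each side and $129\gamma<1$, so neither vertex is bad. By Lemma 6, the corresponding gate has $U(A)=\mathbb F_2^h$, and it lists $x^*$. ∎

**Algorithm 3: ToP Heavy Hitters.** If $d\le n$, regard every item as found and go to step 4.

1. *Cell search.* Let $t=t(m)$. Start with the list $\{0\}$ and visit the cells in the order $\prec_t$. At cell $c$:
   - For each string $x$ in the current list, run Algorithm 2 on $\mathbb F_2^m$. The test of a gate consists of the superposed labels that have anchor $c-p_t$ and have this gate as their $t$-th gate. A value represented by $x'$ is scored as the string obtained by writing $x'$ into cell $c$ of $x$.
   - Extend each $x$ by every output of its run. Filter the resulting strings, of which there are at most $gk^2$, with the cell prefix label $(t,c)$. This gives the new list.
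2. *Tower search.* Run Algorithm 2 on $\mathbb F_2^N$. The test of a gate is its label in the tower mode.
3. *Prefix search.* Let $b=\lfloor\log k\rfloor$. Split $[N]$ into $\lceil N/b\rceil$ consecutive blocks of nearly equal lengths, which then lie in $[b/4,b]$. Start with $\{0\}$. For each block in turn, fill the block in all possible ways in every current string. Filter with multiplicity $k$, using the prefix labels whose index lies in the block.
4. Among the items found in the three final lists, output the $k$ with the largest $\hat f$, together with their estimates. If fewer were found, output all of them.

The multiplicities are valid. In step 3, candidates that match a given string agree on all earlier blocks, so there are at most $2^b\le k$ of them. In every other test, the candidates have distinct values on a subspace that is contained in the subspace of every label of the test.

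**Lemma 8.** *Let $\alpha=\kappa^{-1}\sqrt{C\Lambda/n}$ for a large absolute constant $C$. With probability at least $1-\delta/2$, every item with $f(v)\ge\alpha$ is found.*

*Proof.* We may assume that $n<d$ and $\alpha\le1$. Then $s=C\Lambda$ and $n\ge s\ge C\log d$. For large $C$, it follows that $\alpha\ge8/\sqrt n$ and that the numbers of cells, levels and blocks are each at most $n$.

Fix $v$ with $f(v)\ge\alpha$. We show that $v$ is missed with probability at most
$$n^{O(1)}\exp\big(-\Omega(C)(\log n+L)\big),\tag{3}$$
where the implied constants do not depend on $C$. For large $C$ this is at most $\delta/(2n)$. A union bound over the at most $n$ such items then proves the lemma.

*Case 1: $\Lambda\ge\Lambda_3/2$.* The prefix search finds $v$ unless one of its tests fails. Each test has at most $k^3$ candidates and weight $w\ge b/(20N)$. Hence $sw=\Omega(C)(\log n+L)$, and Lemma 5 with $a=1$ gives (3).

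*Case 2: $\Lambda=\Lambda_2$.* Apply Lemma 7 to the tower search, with $x^*=v$. Here $W_j\ge1/(10\ell(N))=\Omega(1/H)$, so $sW_j=\Omega(C)(\log d+L)$. By (2), $4^j\log n=O(\log d)$. This gives (3).

*Case 3: $\Lambda=\Lambda_1<\Lambda_3/2$.* In this case $H^3\log n\le\log d$, since otherwise $\Lambda_3\le2\Lambda_1$. Therefore
$$s\ge C\log d\qquad\text{and}\qquad s\ge CH^3(\log n+L).\tag{4}$$

For a cell $c$, let $x$ agree with $v$ on the cells before $c$ and be zero elsewhere. Consider the run of Algorithm 2 for this fixed $x$. It is well defined whether or not the server has kept $x$.

Let $x^*$ be the content of cell $c$ in $v$. Every label used in this run places its $t$-th gate in cell $c$. By (1), its other gates are placed only in earlier cells, where $x$ agrees with $v$. So the candidate representing the value of $x^*$ is correct at every gate, and Lemma 7 applies. The level weights satisfy
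$$W_j\ge\frac1{80P}\max\Big\{\frac1H,\;2^{j-t}\Big\}.$$

We have $P(m+\log n)=O(\log d)$. Hence (2) gives
$$4^j\log n\le2^{j-t}\,4^t\log n=O(W_j\log d).$$
By (4) and $PH=O(H^3)$, for large $C$ every exponent in Lemma 7 is at most
$$-sW_j/(2C_1)=-\Omega(C)(\log n+L).$$

Each cell prefix test has weight at least $1/(5PH)$. By (4) and Lemma 5, its failure probability is also bounded by (3). If none of these events occurs at any cell, then by induction the true prefix of $v$ survives every cell, and $v$ is found. A union bound over the cells gives (3). ∎

**Lemma 9.** *With probability at least $1-\delta$, Algorithm 3 has error $O(\kappa^{-1}\sqrt{\Lambda/n})$. It always runs in time $n^{5/2}\,\mathrm{polylog}\,d$.*

*Proof.* Assume the event of Lemma 8, and the event of Lemma 4 with failure probability $\delta/2$. Since $\Lambda\ge\log d+L$, the oracle error $\beta$ is $O(\alpha)$.

An item that is output has error at most $\beta$. An item that is not found has frequency below $\alpha$. Suppose that $v$ is found but not output. One of the $k$ output items, say $u$, has $f(u)\le1/k$. Then $f(v)\le\hat f(u)+\beta\le1/k+2\beta=O(\alpha)$.

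There are $\mathrm{polylog}\,d$ distinct tests. Over all runs, each test handles $O(k^3)$ candidates. Each report belongs to at most one test, and step 4 makes $O(n)$ oracle queries. The total time is therefore $nk^3\,\mathrm{polylog}\,d$. ∎

Lemmas 1, 2, 4 and 9 together prove Theorem 1.

## 3 A Lower Bound for Statistical Servers

Let $\mathcal A(\omega\mid u)$ be the probability that a distributed client holding $u$ sends the report $\omega$, taken from a finite set. Let $\mu=\frac1d\sum_u\mathcal A(\cdot\mid u)$. Norms, inner products and projections of functions in this section are those of $L^2(\mu)$. The following is a version of the statistical query model [10].

**Definition 2.** Let $K$ be a positive integer and $\tau=7\sqrt{K\ln n/n}$. A *$K$-statistical server* is a deterministic algorithm, with unlimited computing power, that knows $n$, $\delta$ and $\mathcal A$ and lists at most $n$ items. It accesses the reports only through at most $n^K$ adaptive queries. A query is a function $\psi$ with $\mathbb E_\mu\psi=0$, $\|\psi\|\le1$ and $|\psi|\le n^{1/4}$. The answer is $\frac1n\sum_i\psi(\omega_i)$, rounded to the nearest multiple of $2\tau$.

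**Theorem 2.** *Fix $K\ge2$ and $\epsilon\in(0,1]$. Let $d$ be sufficiently large, and let $\log d\le L\le\log^2d$. For every distributed $\epsilon$-LDP client and every $K$-statistical server, there are an $n$ with $(\log d)^{1/3}\le\log n\le(\log d)^{2/3}$ and an input of size $n$ on which the error is*
$$\Omega_K\Big(\frac1\epsilon\sqrt{\frac{HL}{n}}\Big)$$
*with probability greater than $\delta$. Conversely, for every $n$ in this range, the ToP client has a $K$-statistical server whose error is $O_K(\epsilon^{-1}\sqrt{HL/n})$ with probability at least $1-\delta$.*

*Proof.* The client must divide its signal among the queries asked at different values of $n$. We choose an $n$ whose share is small, and then cancel the shares of all smaller values of $n$.

*Choosing $n$.* Let $n_1=\lceil2^{(\log d)^{1/3}}\rceil$ and $n_{j+1}=n_j^{4K}$. The number $J$ of these values in the stated range is $\Theta_K(H)$. The *null run* at $n_j$ is the server's run in which every answer is zero. Let $\Pi_j$ be the projection onto the span of the queries in the null runs at $n_1,\dots,n_j$, and let $\Pi_0=0$.

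Put $\phi_u=\mathcal A(\cdot\mid u)/\mu-1$. Then $\sum_u\phi_u=0$, and privacy gives $|\phi_u|\le2\epsilon$. By orthogonality, there is a $j\in[J]$ for which the functions $\phi''_u=(\Pi_j-\Pi_{j-1})\phi_u$ satisfy
$$\frac1d\sum_u\|\phi_u''\|^2\le\frac{4\epsilon^2}J.\tag{5}$$
Fix $n=n_j$ and put $\phi'_u=\Pi_{j-1}\phi_u$. The rank of $\Pi_{j-1}$ is at most $D=2n^{1/4}$. Set
$$\alpha=\frac1{10\epsilon}\sqrt{\frac{J\ln(1/\delta)}n}.$$
As $d\to\infty$, we have $\alpha DJ\to0$ and $\alpha n\to\infty$.

*Hiding a heavy item.* Define the $d\times d$ matrix $\Gamma$ by $\Gamma_{uv}=\langle\phi'_u,\phi'_v\rangle/d$. Put $\rho=\epsilon^2/(DJ)$ and $S=\Gamma(\Gamma+\rho I)^{-1}$. The matrix $S$ is symmetric, has eigenvalues in $[0,1]$, and has zero row sums.

If $M$ is the operator with columns $\phi'_u/\sqrt d$, then $S=M^*(MM^*+\rho I)^{-1}M$. Hence $|S_{uv}|\le4\epsilon^2/(\rho d)=4DJ/d$. For large $d$ it follows that
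$$\nu_v(u)=\frac{1-\alpha}d+\alpha(I-S)_{vu}$$
is a probability distribution with $\nu_v(v)\ge\alpha$.

The report of an item drawn from $\nu_v$ has density $1+F_v$ with respect to $\mu$, where $F_v=\alpha\sum_u(I-S)_{vu}\phi_u$. Pointwise, $|F_v|\le2\epsilon\alpha(1+4DJ)\le1/10$.

Summing over the at most $D$ nonzero eigenvalues $\sigma$ of $\Gamma$, we get
$$\frac1d\sum_v\Big\|\sum_u(I-S)_{vu}\phi'_u\Big\|^2=\sum_\sigma\frac{\sigma\rho^2}{(\sigma+\rho)^2}\le\frac{D\rho}4\le\frac{\epsilon^2}J.$$
Since $I-S$ is a contraction, (5) bounds the same expression for $\phi''$ by $4\epsilon^2/J$. So the average of $\|\Pi_jF_v\|^2$ over $v$ is at most $5\alpha^2\epsilon^2/J$.

By Markov's inequality, at least $d/2>n$ items are within twice this bound. Choose such an item $v$ that the null run at $n$ does not list. With $F=F_v$ and $\theta=\Pi_jF$, we have
$$\|\theta\|^2\le\frac{\ln(1/\delta)}{10n}.$$

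*Changing the measure.* Let $\theta'$ be $\theta\cdot\mathbf 1[|\theta|\le1/10]$ minus its mean under $\mu$. We have $\mathbb E_\mu\theta=0$ and $\mathbb E_\mu\big[|\theta|\cdot\mathbf 1[|\theta|>1/10]\big]\le10\|\theta\|^2$. Therefore
$$|\theta'|\le1/5,\qquad\|\theta'\|\le\|\theta\|,\qquad\mathbb E_\mu|\theta-\theta'|\le20\|\theta\|^2.$$
Define
$$Q(u,\omega)=\nu_v(u)\,\mathcal A(\omega\mid u),\qquad Q'(u,\omega)=Q(u,\omega)\Big(1-\frac{\theta'(\omega)}{1+F(\omega)}\Big).$$
The last factor lies in $[7/9,11/9]$, and $Q'$ is a probability distribution. Under $Q'$, the report has density $1+F-\theta'\le2$. Bounding the KL divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(Q'\|Q)\le\mathbb E_\mu\frac{\theta'^2}{1+F}\le\frac{\ln(1/\delta)}{5n}.$$

Let $\psi$ be a query of the null run at $n$. It is orthogonal to both $1$ and $F-\theta$, so for large $d$,
$$|\mathbb E_{Q'}\psi|=|\langle\psi,\theta-\theta'\rangle|\le20n^{1/4}\|\theta\|^2<\tau/2.$$
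Its variance under $Q'$ is at most 2. By Bernstein's inequality, under $Q'^n$ its answer is nonzero with probability at most $2e^{-n\tau^2/20}\le2n^{-2K}$. Moreover, $Q'$ gives the item $v$ probability at least $7\alpha/9$.

Let $E$ be the event that all these queries have answer zero and that $f(v)\ge\alpha/2$. A union bound and a Chernoff bound give $Q'^n(E)\ge1/2$ for large $d$. By the data processing inequality,
$$n\,\mathrm{KL}(Q'\|Q)\ge\frac12\ln\frac1{Q^n(E)}-\ln2.$$
Thus $Q^n(E)\ge\delta^{2/5}/4>\delta$.

On $E$ the server follows its null run and omits $v$, so its error is at least $\alpha/2$. Averaging over the inputs drawn from $\nu_v^n$ gives a fixed input on which this error occurs with probability greater than $\delta$.

*The converse.* Use only the tower search and step 4 of Algorithm 3, with $\alpha=\kappa^{-1}\sqrt{C\Lambda_2/n}$. Note that $\Lambda_2\le2HL$.

For a test $T$ of weight $w$, the score of $x$ is $n\sqrt w$ times the empirical mean of
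$$w^{-1/2}\,\mathbf 1[\text{label}\in T]\;y(-1)^{\langle r,x\rangle}.$$
Subtracting its known mean under $\mu$ makes this function a legal query, because $1/w\le\mathrm{polylog}\,d$. At most $n^2$ queries are needed.

Rounding changes a score by at most $\tau n\sqrt w$, and the rounded score still depends only on the group of $T$. In Case 2 of Lemma 8, every test has $sw=\Omega(C\log n)$. So for $C=C(K)$ large, the change is at most $\kappa\alpha wn/16$, which is half the margin used in Lemma 5. That lemma then holds with $3072$ in place of $768$. The oracle estimates change by $O(\tau/\kappa)=O(\alpha)$. The proofs of Lemmas 7 to 9 now apply with different constants. ∎
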